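\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Convergence Proof for Stochastic Steepest Descent]{A Short Convergence Proof for the Stochastic Steepest Descent Method in Banach Spaces}
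\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65K05, 90C15, 60G42}
\keywords{steepest descent, Banach spaces, stochastic optimization, almost sure convergence}

\begin{abstract}
Chada and Herbert proved an almost sure convergence theorem, with a rate, for stochastic steepest descent in a Banach space. Their argument applies the Robbins--Siegmund lemma twice and passes through an auxiliary sequence of weighted averages. We give a short proof that quotes no result from martingale theory. We keep a running total of the differences between the actual and the predicted changes of the objective, and reset it whenever it leaves a small interval. Expanding one square shows that there are almost surely finitely many resets, and all the conclusions then follow path by path. The proof needs neither monotone step sizes nor a deterministic bound on the iterates, and it gives the rate with $o$ in place of $\mathcal{O}$.
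\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\xx$ be a real Banach space, $(\Omega,\F,\PP)$ a probability space, and $j\colon\Omega\times\xx\to\R$ a random cost whose mean
\begin{equation*}
\J(u):=\int_\Omega j(\xi,u)\,{\rm d}\PP(\xi)
\end{equation*}
is finite for each $u\in\xx$. Robust optimization asks for a minimizer of $\J$. Without an inner product there is no gradient to follow, and so Chada and Herbert \cite{CH} proposed the stochastic steepest descent method (SSD). It draws a sample $\xi_n$, picks a direction $v_n$ in the unit ball along which $j(\xi_n,\cdot)$ decreases fastest at $u_n$, and moves to $u_{n+1}=u_n+t_nv_n$. The aim of this note is to prove their convergence theorem by a short argument from first principles.

\subsection{Literature review}
The proof in \cite{CH} has two stages. First, a descent inequality is inserted into the lemma of Robbins and Siegmund \cite{RS71}. Second, to obtain the rate, that lemma is applied again to a process built from recursively weighted averages. These averages were used for stochastic gradient descent (SGD) by Sebbouh, Gower and Defazio \cite{SGD21}. The second stage is known to be replaceable by a deterministic one: see Liu and Yuan \cite{LY22}, or the weighted form of Olivier's classical theorem on series, recalled by Combettes and Madariaga \cite[Lemma 1.2]{CM26}. The last display of our proof is the usual argument for that theorem.

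We know of no later proof of the theorem of \cite{CH} itself. The shortest ones that we can assemble from the SGD literature still import almost sure convergence from martingale theory. One route uses the Robbins--Siegmund lemma once. That lemma is proved by constructing a supermartingale, stopping it, and invoking Doob's convergence theorem, which is usually derived from the upcrossing inequality; see \cite[Theorem 4.2.1]{W26} and \cite[Section 3]{NP24}. Another route, in the manner of Bertsekas and Tsitsiklis \cite{BT00} and Orabona \cite{O20}, applies the martingale convergence theorem to the noise and then argues along each path. We follow this second plan, and localize with indicators of balls much as Patel and Zhang \cite{PZ21} do.

Our simplification is to replace the martingale theory by the single pointwise inequality \eqref{eq:key}. The idea behind it, counting successive moves of size $\eps$, comes from the jump inequalities of Pisier and Xu \cite{PX88} and Bourgain \cite{B89}. There one samples a martingale at the times of these moves; see also \cite[Section 2]{ZK24}. Writing the count as a recursion makes optional sampling unnecessary. It also absorbs the Taylor remainders, so that it applies directly to the values $\J(u_n)$. Deriving martingale estimates from pointwise inequalities is itself an established technique \cite{ABPST13,RS15}.

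\subsection{Main Theorem}
The following contains the main theorem of \cite[Section 1.2]{CH}. Its terms are defined in Section \ref{sec:back}.

\begin{thm*}
Let $j$ be a.s.\ in $C^{1,1}_{\rm loc}(\xx)$, in the sense of Definition \ref{def:smooth}, and let $\{t_n\}\in\ell^2\setminus\ell^1$. Assume that the iterates $\{u_n\}$ of Algorithm \ref{alg:ssd} are adapted to $\{\F_n\}$ and bounded, and that
\[
\K_n:=\E\big[\J'(u_n)[v_n]\,\big|\,\F_n\big]\leq 0\qquad\text{for all }n.
\]
Then, almost surely, $\J(u_n)$ converges, $\liminf_{n\to\infty}(-\K_n)=0$, and
\[
\min_{n=1,\ldots,N}(-\K_n)=o\bigg(\Big(\sum_{n=1}^N t_n\Big)^{-1}\bigg).
\]
\end{thm*}

The proof differs from that of \cite{CH} in the following respects.
\begin{itemize}
\item Its only probabilistic tools are the basic rules for conditional expectation and the first Borel--Cantelli lemma. It uses no martingale convergence theorem, maximal or upcrossing inequality, or optional stopping theorem.
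\item All three conclusions come from the convergence of one sequence, \eqref{eq:energy}. No weighted averages are formed.
\item The rate in \cite{CH} is stated with $\mathcal{O}$, under the further condition
\begin{equation}
\label{eq:extra}
\sum_{N=1}^\infty\frac{t_N}{t_1+\dots+t_N}=\infty.
\end{equation}
We do not use this condition, which in any case follows from $\{t_n\}\notin\ell^1$ by the Abel--Dini theorem \cite[Lemma 2.2]{CM26}.
\item The argument in \cite{CH} takes $t_n$ to be decreasing and $\J(u_n)$ to be non-negative. We need neither, and we allow the bound on $\{u_n\}$ to be random.
\end{itemize}

\subsection{Outline}
Section \ref{sec:back} recalls the method and fixes the meaning of the hypotheses. The whole proof is in Section \ref{sec:theory}. Section \ref{sec:app} examines the statement on three examples, none of which is needed for the proof, and Section \ref{sec:conc} concludes.

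\section{Background material}
\label{sec:back}

We write $B_R$ for the closed ball of radius $R$ about the origin of $\xx$, and $j_u(\xi,u)\in\xx^*$ for the derivative of $j$ in its second variable. The symbols $\PP$ and $\E$ are used both for one sample and for a whole run of the method.

\begin{defn}[Smoothness]
\label{def:smooth}
We say that $j$ is a.s.\ in $C^{1,1}_{\rm loc}(\xx)$ if, for almost every $\xi$, the map $j(\xi,\cdot)$ is differentiable and
\[
\|j_u(\xi,u)-j_u(\xi,\tilde u)\|_{\xx^*}\leq L_R\|u-\tilde u\|\qquad\text{for all }R>0\text{ and }u,\tilde u\in B_R.
\]
The constant $L_R$ may depend on $\xi$, provided that $\E[L_R]<\infty$.
\end{defn}

The statement in \cite{CH} does not specify how the Lipschitz constant depends on $\xi$. The proof there uses one constant for all samples, which is a special case of Definition \ref{def:smooth}. With no restriction on this dependence the theorem would be false, as Section \ref{subs:lip} shows.

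\begin{defn}[Adapted and bounded iterates]
Given a filtration $\{\F_n\}_{n\geq1}$, the sequence $\{u_n\}$ is adapted if each $u_n$ is $\F_n$-measurable. It is bounded if $\sup_n\|u_n\|<\infty$ almost surely.
\end{defn}

The method is given in Algorithm \ref{alg:ssd}. As in \cite{CH}, the theorem concerns a given run, so it presupposes that the directions $v_n$ exist and that the conditional expectations $\K_n$ are defined. The only property of $v_n$ that we use beyond this is $\|v_n\|\leq1$. In particular, it does not matter whether $v_n$ is $\F_n$-measurable.

\begin{algorithm}[h!]
\begin{algorithmic}[1]
\State \textbf{Input:} a point $u_1\in\xx$ and positive numbers $t_1,t_2,\ldots$
\For{$n=1,2,\ldots$}
\State draw a fresh independent sample $\xi_n$;
\State choose $v_n\in\argmin\{j_u(\xi_n,u_n)[v]:v\in B_1\}$;
\State set $u_{n+1}=u_n+t_nv_n$.
\EndFor
\end{algorithmic}
\caption{The SSD method of \cite{CH}}
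\label{alg:ssd}
\end{algorithm}

\section{Theory}
\label{sec:theory}

We need two lemmas. The statement of the first is classical, and its proof is what replaces the martingale theory.

\begin{lem}
\label{lem:series}
Let $x_n$ be real $\F_{n+1}$-measurable random variables such that
\[
\sum_{n=1}^\infty\E[x_n^2]<\infty\qquad\text{and}\qquad\sum_{n=1}^\infty\E\big|\E[x_n|\F_n]\big|<\infty.
\]
Then $\sum_n x_n$ converges almost surely.
\end{lem}

\begin{proof}
Fix $\eps>0$. We add up the $x_n$, resetting the total whenever it leaves $[-\eps,\eps]$:
\[
w_1:=0,\qquad A_n:=\{|w_n+x_n|>\eps\},\qquad
w_{n+1}:=\begin{cases}0&\text{on }A_n,\\ w_n+x_n&\text{otherwise.}\end{cases}
\]
Then $w_n$ is $\F_n$-measurable, $|w_n|\leq\eps$, and in both cases
\begin{equation}
\label{eq:key}
w_{n+1}^2+\eps^2\one_{A_n}\leq(w_n+x_n)^2=w_n^2+2w_nx_n+x_n^2.
\end{equation}
Take expectations, use $\E[w_nx_n]=\E\big[w_n\E[x_n|\F_n]\big]$, and sum over $n$. The terms $\E[w_n^2]$ telescope, leaving
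\[
\eps^2\sum_{n=1}^\infty\PP(A_n)\leq2\eps\sum_{n=1}^\infty\E\big|\E[x_n|\F_n]\big|+\sum_{n=1}^\infty\E[x_n^2]<\infty.
\]
So almost surely there are only finitely many resets. For $n\geq m$ beyond the last of them, $|x_m+\dots+x_n|=|w_{n+1}-w_m|\leq2\eps$. Taking $\eps=1,\frac12,\frac13,\ldots$ gives the Cauchy criterion almost surely.
\end{proof}

The second lemma is the usual Taylor estimate. We include the justification for differentiating under the expectation.

\begin{lem}
\label{lem:taylor}
Let $j$ be a.s.\ in $C^{1,1}_{\rm loc}(\xx)$. Then $\J$ is differentiable, and for every $R>0$ there is a constant $C$ such that, whenever $u,u+h\in B_R$,
\begin{equation}
\label{eq:taylor}
|\J(u)|\leq C,\qquad\|\J'(u)\|_{\xx^*}\leq C,\qquad|\J(u+h)-\J(u)-\J'(u)[h]|\leq C\|h\|^2.
\end{equation}
\end{lem}

\begin{proof}
By the mean value theorem, for almost every $\xi$,
\[
|j(\xi,u+h)-j(\xi,u)-j_u(\xi,u)[h]|\leq L_R\|h\|^2.
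\]
Hence $h\mapsto j_u(\cdot,u)[h]$ maps $\xx$ into $L^1(\PP)$. This linear map has a closed graph, since $j_u(\xi,u)\in\xx^*$, so it is bounded. Integrating the display gives $\J'(u)[h]=\E[j_u(\cdot,u)[h]]$ and the third estimate. Finally, $\|\J'(u)\|_{\xx^*}\leq\|\J'(0)\|_{\xx^*}+R\,\E[L_R]$ on $B_R$, so $\J'$, and with it $\J$, is bounded there.
\end{proof}

\begin{thm}
\label{thm:main}
Let $j$ be a.s.\ in $C^{1,1}_{\rm loc}(\xx)$ and let $\{t_n\}\in\ell^2\setminus\ell^1$. Assume that the iterates of Algorithm \ref{alg:ssd} are adapted and bounded, and that $\K_n\leq0$ for all $n$. Then, almost surely, $\J(u_n)$ converges, $\liminf_{n\to\infty}(-\K_n)=0$, and
\begin{equation}
\label{eq:rate}
\mu_N:=\min_{n=1,\ldots,N}(-\K_n)=o\bigg(\Big(\sum_{n=1}^Nt_n\Big)^{-1}\bigg).
\end{equation}
\end{thm}

\begin{proof}
Fix $R\in\N$, let $C$ be the constant of Lemma \ref{lem:taylor} for the radius $R+\sup_nt_n$, and define the $\F_{n+1}$-measurable variables
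\[
x_n:=\one_{\{\|u_n\|\leq R\}}\big(\J(u_{n+1})-\J(u_n)-t_n\K_n\big).
\]
On the event $\{\|u_n\|\leq R\}\in\F_n$, the estimates \eqref{eq:taylor} give
\[
x_n=t_n\big(\J'(u_n)[v_n]-\K_n\big)+r_n,\qquad|r_n|\leq Ct_n^2,
\]
where the term in parentheses has conditional mean zero and modulus at most $2C$. Therefore
\[
|x_n|\leq2Ct_n+Ct_n^2\qquad\text{and}\qquad\big|\E[x_n|\F_n]\big|\leq Ct_n^2.
\]
As $\{t_n\}\in\ell^2$, Lemma \ref{lem:series} shows that, almost surely, $\sum_nx_n$ converges for every $R\in\N$.

The rest is deterministic. Fix a path outside the exceptional null sets and take $R\geq\sup_n\|u_n\|$. All the indicators equal one and the series telescopes, so
\begin{equation}
\label{eq:energy}
\J(u_{N+1})+\sum_{n=1}^Nt_n(-\K_n)\quad\text{has a finite limit as }N\to\infty.
\end{equation}
The first term is bounded, by \eqref{eq:taylor}, and the second is non-decreasing. Hence the second converges, and then so does the first. Since $\sum_nt_n(-\K_n)<\infty$ while $\sum_nt_n=\infty$, we have $\liminf_n(-\K_n)=0$, and so $\mu_N\to0$. Lastly, for $0\leq k<N$,
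\[
\mu_N\sum_{n=1}^Nt_n\leq\mu_N\sum_{n=1}^kt_n+\sum_{n=k+1}^\infty t_n(-\K_n).
\]
The case $k=0$ is the $\mathcal{O}$-rate of \cite{CH}. Letting $N\to\infty$ and then $k\to\infty$ gives \eqref{eq:rate}.
\end{proof}

\begin{remark}
Smoothness was used only through \eqref{eq:taylor}. It is therefore enough that $\J$ itself have a derivative which is Lipschitz on bounded sets, whatever the constants of the individual samples.
\end{remark}

\begin{remark}
It is observed in \cite{CH} that global smoothness can replace boundedness of the iterates. This requires $\J$ to be bounded below, as $j(\xi,u)=u$ on $\R$ shows, and our proof then applies as well. Let $u_1$ be deterministic, $\J\geq0$, and $\J'$ be $L$-Lipschitz on $\xx$. For $\|v\|\leq1$ and all real $s$,
\[
0\leq\J(u+sv)\leq\J(u)+s\J'(u)[v]+Ls^2.
\]
This gives $(\J'(u)[v])^2\leq4L\J(u)$ and, as $\K_n\leq0$, also $\E[\J(u_n)]\leq\J(u_1)+L\sum_kt_k^2$. With the indicator removed from $x_n$ we thus still have $\E[x_n^2]=\mathcal{O}(t_n^2)$ and $|\E[x_n|\F_n]|\leq Lt_n^2$. So \eqref{eq:energy} holds, and the argument after it needs only a lower bound on $\J(u_n)$.
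\end{remark}

\section{Applications}
\label{sec:app}

We first check Definition \ref{def:smooth} for a problem from \cite{CH}. We then give two examples that account for the way the theorem is stated above.

\subsection{Application 1 (\texorpdfstring{$p$}{p}-Laplace)}
Let $p\geq2$, let $U\subset\R^d$ be a bounded domain, and take $\xx=W^{1,p}_0(U)$ with the norm $\|\nabla u\|_{L^p}$. For random data $g(\xi)\in W^{1,p}(U)$ with $\E\|\nabla g\|_{L^p}^p<\infty$, put
\[
j(\xi,u)=\frac1p\int_U|\nabla(u+g(\xi))|^p\,{\rm d}x.
\]
The derivative of $z\mapsto|z|^{p-2}z$ has norm at most $(p-1)|z|^{p-2}$. Integrating along segments and using H\"older's inequality, we may take
\[
L_R(\xi)=(p-1)\big(R+\|\nabla g(\xi)\|_{L^p}\big)^{p-2},
\]
which has finite mean. So here Definition \ref{def:smooth} holds as soon as $\J(0)$ is finite, even for unbounded data.

\subsection{Application 2 (a non-integrable Lipschitz constant)}
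\label{subs:lip}
Let $\xx=\R$, let $\xi$ be uniform on $(0,1)$, and put $j(\xi,u)=\sqrt{u^2+\xi^8}$. Each $j_u(\xi,\cdot)$ is Lipschitz, with the non-integrable best constant $\xi^{-4}$. Since $|j_u|\leq1$, we still have $\J'(u)=\E[j_u(\cdot,u)]$.

Set $a_n=n^{-2/3}$, $t_n=a_n+a_{n+1}$ and $u_1=1$. These steps decrease, lie in $\ell^2\setminus\ell^1$, and satisfy \eqref{eq:extra}. For every sample $v_n=-\operatorname{sgn}(u_n)$, so $u_n=(-1)^{n-1}a_n$ is bounded, and
\[
-\K_n=\int_0^1\frac{a_n\,{\rm d}\xi}{\sqrt{a_n^2+\xi^8}}\geq\frac{a_n^{1/4}}{\sqrt2}=\frac{n^{-1/6}}{\sqrt2}.
\]
As $\sum_{n\leq N}t_n\geq N^{1/3}$, we get $\mu_N\sum_{n\leq N}t_n\geq N^{1/6}/\sqrt2$. Thus even the $\mathcal{O}$-rate fails if the Lipschitz constant may depend arbitrarily on the sample.

\subsection{Application 3 (the sign in the lower limit)}
The main theorem in \cite[Section 1.2]{CH} asserts $\liminf(-\K_n)=0$, as we do. Its restatement in \cite[Section 3]{CH} reads $\liminf\K_n=0$, which would mean $\K_n\to0$. The following example shows that the latter must be a misprint.

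Let $\xx=\R^2$ with the $\ell^1$ norm, let $\xi=\pm1$ with equal probability, and put $j(\xi,(a,b))=\xi a+b$, so that $\J(a,b)=b$. Take $u_1=0$ and $t_n=1/n$. Both $(0,-1)$ and $(-\xi_n,0)$ are directions of steepest descent. Choose the first when $n$ is a perfect square, and the second otherwise. The first coordinate of $u_n$ converges a.s.\ by Lemma \ref{lem:series}, and the second converges because $\sum_kk^{-2}<\infty$. Also $\K_n=-1$ at the squares and $\K_n=0$ elsewhere. All the hypotheses hold, yet $\liminf\K_n=-1$.

A deterministic bound on the iterates would not help. Choose $M$ such that $\PP(\sup_n\|u_n\|<M)>0$, and a smooth compactly supported $\phi$ with $\phi(s)=s$ on $[-M,M]$. Replace $j$ by $\xi\phi(a)+\phi(b)$. Keep the rule above when $\|u_n\|<M$. Otherwise take $v_n=0$ if $j_u=0$, and a minimizing signed coordinate vector if $j_u\neq0$. A coordinate now moves only while it lies in the support of $\phi$, so the iterates are uniformly bounded. We still have $\J'(u_n)[v_n]\leq0$, and $\liminf\K_n=-1$ with positive probability.

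\section{Conclusion}
\label{sec:conc}

The convergence theorem for SSD follows from Taylor's formula and the inequality \eqref{eq:key}. Together they show that the objective plus its accumulated predicted decrease converges along almost every bounded path. We end with two comments on scope.
\begin{itemize}
\item The sign of $\K_n$ plays no part in the proof of \eqref{eq:energy}. Without any sign condition, $\J(u_n)$ converges on almost exactly those bounded paths on which $\sum_nt_n\K_n$ converges.
\item The theorem controls $\K_n$, and not $\|\J'(u_n)\|_{\xx^*}$. The question raised in \cite{CH}, of finding general conditions that ensure $\K_n\leq0$, is not addressed here.
\end{itemize}

\end{document}
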